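# Approximate Separation Trees for Binary Chain Graphs on Forests: A Threshold for the Node Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The decomposition method of Ma, Xie and Geng learns a chain graph from a separation tree, at a cost exponential in the size $m$ of the largest node. We study how far $m$ can be reduced if the tree need only be approximately valid. Consider chain graphs on $p$ binary variables whose skeleton is a forest of maximum degree at most $b+1\ge3$ and whose interactions are bounded by $\beta$, and put $\theta=\tanh\beta$. For fixed $b,\beta$ and for $m$ up to a constant fraction of $p$, the worst-case Kullback–Leibler error of the best tree has order $p\,m^{1-4\log_b(1/\theta)}$ if $b\theta^2<1$, and order $p/m$ if $b\theta^2>1$. At $b\theta^2=1$ we determine it up to a polylogarithmic factor. In particular, there are chain graph distributions with a tree skeleton of degree three and bounded interactions whose total variation distance from every distribution decomposable into nodes of size $o(p)$ tends to one. For Bayesian and Markov networks with these skeletons, nodes of size four give an exact decomposition.

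**Keywords:** chain graph; decomposition; Kesten–Stigum threshold; lower bound; separation tree

## 1. Introduction

Chain graphs describe systems that contain both directed and symmetric relations (Frydenberg, 1990; Lauritzen, 1996). Studený (1997) showed how to recover them from conditional independencies by a search over all conditioning sets. Ma, Xie and Geng (2008), extending Xie et al. (2006), localized this search with a *separation tree*, a tree of variable sets whose intersections separate the graph. Their running time is exponential in the size of the largest node.

Much therefore depends on finding small nodes. Ma et al. give a refinement procedure for this purpose, recommend their method for sparse graphs, and name better tree construction as the first direction for further work.

There is an elementary obstacle. The parents of a chain component form a clique in the moral graph, so they must share a node, however sparse the graph is. The same effect appears in the Markov blankets described by Javidian et al. (2020a). Yet the obstacle need not matter statistically. When the skeleton is a forest and the interactions are bounded, two parents interact with a strength that is exponentially small in their distance. Moreover, trees estimated from data are approximate in any case. It is natural to hope that ignoring weak interactions gives small nodes at little cost.

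Approximate decompositions have been studied mainly as an algorithmic problem. Srebro (2003) considers the best approximation of a given width, and Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) learn a good approximation when one exists. The lower bounds of Korhonen et al. (2024) and Franquesa Monés et al. (2026) concern independence tests for Markov and Bayesian networks. We know of no earlier lower bound on approximate separation trees for sparse chain graphs.

The closest earlier ideas come from statistical mechanics. Our hard example is the tree Ising model with independent random boundary spins. Chayes et al. (1986) located its phase transition; see also Pemantle and Peres (2010). The transition occurs at the Kesten–Stigum threshold $b\theta^2=1$ of tree reconstruction (Evans et al., 2000). That the joint law of spins and disorder can fail to be local is known, qualitatively and on lattices, from van Enter et al. (2000) and Külske (1999). These results do not bound the distance from that law to an arbitrary model of small width.

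This paper makes two contributions: (a) a lower bound on the error of every tree with a given node size, for a binary chain graph with a bounded-degree forest skeleton and bounded interactions; (b) constructions that match this bound, up to constants, for all such chain graphs when $b\theta^2\ne1$. Below the threshold, the worst-case node size grows as an explicit power of the dimension and the sample size, until it reaches order $p$. Above it, nodes of linear size are needed to imitate even one observation.

Section 2 gives the definitions. Section 3 states the bounds and describes the constructions. Section 4 draws the consequences for learning by decomposition, and Section 5 is a discussion. Proofs are in the Appendices.

## 2. Definitions and Preliminaries

We describe the models in Section 2.1 and the measures of error in Section 2.2.

### 2.1 Graphical Model Terminology

We use the terminology of Ma et al. (2008) for chain graphs, skeletons, complexes and $c$-separation. Let $\mathcal G$ be a chain graph on $V$, with $|V|=p$. Its *chain components* are the connected components that remain when the arrows are deleted. For a component $\tau$, let $\mathrm{pa}(\tau)$ be its set of parents, and let $E_\tau$ consist of the lines in $\tau$ and the arrows into $\tau$.

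If the skeleton is a forest, the chain graph factorization (Frydenberg, 1990) shows that the strictly positive Markovian distributions on $\{-1,1\}^V$ are exactly those of the form

$$P(x)=\prod_\tau \frac{1}{Z_\tau(x_{\mathrm{pa}(\tau)})}\exp\Big(\sum_{v\in\tau}\alpha_vx_v+\sum_{uv\in E_\tau}\beta_{uv}x_ux_v\Big).\tag{1}$$

Here $Z_\tau$ makes the factor for $\tau$ a distribution in $x_\tau$.

**Definition 1.** For an integer $b\ge2$ and $\beta>0$, the class $\mathcal P(p,b,\beta)$ consists of the distributions (1) on $p$ vertices whose skeleton is a forest of maximum degree at most $b+1$ and whose interactions satisfy $|\beta_{uv}|\le\beta$. The $\alpha_v$ are unrestricted.

Throughout,

$$\theta=\tanh\beta,\qquad \lambda=b\theta^2,\qquad \gamma=4\log_b(1/\theta)-1 .$$

Thus $\gamma>1$ exactly when $\lambda<1$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $b$ and $\beta$. So does $c>0$, whose value may change from line to line.

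**Example 1.** Take the complete $b$-ary tree of height $H\ge1$, with the root on top. Call its $b^H$ leaves *sources* and its other vertices *inner*. Direct each edge at a source away from that source, and make all other edges lines. We denote this chain graph by $\mathcal B_H$.

Let $P_H$ be the distribution (1) with all $\alpha_v=0$ and all $\beta_{uv}=\beta$. The sources are independent fair signs. Given the sources, the inner vertices follow an Ising model.

### 2.2 Approximate Separation Trees

A *decomposition tree* $\mathcal T$ is a tree whose nodes are subsets of $V$, such that the nodes containing any given vertex form a nonempty subtree. Repeated nodes are allowed, since they can be merged. The *node size* of $\mathcal T$ is the largest cardinality of a node.

Deleting an edge of $\mathcal T$ leaves two subtrees. Let $V_1$ and $V_2$ be the unions of their nodes, and let $S=V_1\cap V_2$. The tree is a separation tree for $\mathcal G$ if $S$ always $c$-separates $V_1\setminus S$ from $V_2\setminus S$.

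We say that $\mathcal T$ *carries* a distribution $Q$ if all the corresponding conditional independencies hold under $Q$. Equivalently, $Q$ is a product of functions that each depend on one node. If $P$ is faithful to $\mathcal G$, the separation trees for $\mathcal G$ are exactly the trees that carry $P$.

Write $\mathsf A(P,Q)=\sum_x\sqrt{P(x)Q(x)}$ for the Hellinger affinity.

**Definition 2.** The upper and lower approximation errors of $P$ at node size $m$ are

$$\overline\varepsilon(P,m)=\inf_Q \mathrm{KL}(P\|Q),\qquad \underline\varepsilon(P,m)=\inf_Q\{-2\log \mathsf A(P,Q)\}.$$

Both infima range over all distributions carried by some tree of node size at most $m$.

Jensen's inequality gives $\underline\varepsilon\le\overline\varepsilon$. We bound $\underline\varepsilon$ from below and $\overline\varepsilon$ from above, so every bound applies to both. The distribution $Q$ need not be positive or pairwise, and its tree need not respect the skeleton.

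**Example 1. (Continued)** Any two sources of $\mathcal B_H$ are the parents of a complex, so they share a node in every separation tree (Ma et al., 2008, Proposition 4). Pairwise intersecting subtrees of a tree have a common node. Hence one node contains all $b^H>p/2$ sources. This argument does not depend on $\beta$, and it gives no quantitative bound on the errors of Definition 2.

## 3. Node Size of Approximate Separation Trees

We state the results first, and then explain the lower bound and the two constructions.

### 3.1 Theoretical Results

The main result is the following lower bound.

**Theorem 3.** For every $p$ there is $P\in\mathcal P(p,b,\beta)$ such that, for all $1\le m\le cp$,

$$\underline\varepsilon(P,m)\gtrsim\begin{cases}p\,m^{-\gamma},&\lambda<1,\\[2pt] p/\big(m\log^4(2m)\big),&\lambda=1,\\[2pt] p/m,&\lambda>1.\end{cases}$$

One may take $P_H$, with $H$ as large as possible and with isolated vertices added to reach $p$. One may also take an arbitrarily small perturbation of it that is faithful to the same graph.

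Below the threshold, the exponent is optimal for the whole class.

**Theorem 4.** If $\lambda<1$, then $\overline\varepsilon(P,m)\lesssim p\,m^{-\gamma}$ for every $P\in\mathcal P(p,b,\beta)$ and every $m\ge1$.

Above the threshold, Example 1 is as hard as any binary chain graph on a forest, up to a constant. This remains true if degrees and interactions are unrestricted, as the case $t=1$, $q=2$ of the next result shows.

**Proposition 5.** Let $P$ be strictly positive and Markovian with respect to a chain graph whose skeleton has treewidth at most $t$. If every variable has at most $q$ levels, then for all $m\ge1$,

$$\overline\varepsilon(P,m)\le 4(t+1)\,\frac pm\,\log q .$$

Together these results show that, for $\lambda\ne1$ and $1\le m\le cp$,

$$\sup_{P\in\mathcal P(p,b,\beta)}\underline\varepsilon(P,m)\ \asymp\ \sup_{P\in\mathcal P(p,b,\beta)}\overline\varepsilon(P,m)\ \asymp\ p\,m^{-\max\{1,\gamma\}} .$$

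### 3.2 The Origin of the Lower Bound

The only nonlocal terms in (1) are the normalizers. In Example 1, the sources of a branch interact with the remaining sources through one real number, the *message* of that branch. The proof has three parts.

1. Any tree of node size $m$ yields order $p/m$ pairs of neighboring branches, each of size comparable to $m$. In each pair, the tree declares a fixed fraction of the sources on one side conditionally independent of a fixed fraction on the other.
2. The normalizer couples the two messages. Each pair therefore contributes an error at least proportional to the product of their conditional variances.
3. These variances must be bounded below, although the tree may condition on every inner vertex and on most of the sources.

The last part is the main difficulty. The known phase transition concerns the unconditional variance, and each of the conditioning variables carries information about the message. We show that for $\lambda>1$ the total sensitivity of a message to its sources grows exponentially with the height of the branch. An inequality of Cramér–Rao type turns this growth into a conditional variance that is bounded away from zero.

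### 3.3 Construction of Approximate Separation Trees

For Theorem 4, replace every vertex of the skeleton by the ball of radius $r$ around it. Keep the edges, and join different components arbitrarily. The resulting *ball tree* is a decomposition tree of node size at most $3b^r$, and it depends only on the skeleton. We obtain $Q$ by expanding each $\log Z_\tau$ as a martingale and keeping the local part of every increment.

For Proposition 5, we choose a small set of vertices that cuts the skeleton into small pieces, and replace the conditional laws of those variables by uniform laws. Each chosen vertex costs at most $\log q$.

## 4. Computational Complexity Analysis

We now relate the node size to the sample size and to the number of independence tests.

### 4.1 Node Size and Sample Size

Let $m^*(P,n)$ be the least node size of a tree that carries some $Q$ with $\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\le1/2$. Such a tree is exactly valid for a distribution that $n$ observations cannot reliably distinguish from $P$.

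**Corollary 6.** For all $n,p\ge1$,

$$\sup_{P\in\mathcal P(p,b,\beta)}m^*(P,n)\asymp\begin{cases}\min\{p,\ (np)^{1/\gamma}\},&\lambda<1,\\ p,&\lambda>1.\end{cases}$$

Thus even weak interactions force the node size to grow as a power of the sample size, until it has order $p$.

**Example 1. (Continued)** Take $b=2$ and $\beta=1$, so that $\lambda>1$ and the maximum degree is three. Since $1-\mathrm{TV}\le\mathsf A$, every $Q$ carried by a tree of node size $m\le cp$ satisfies

$$\mathrm{TV}(P_H,Q)\ge1-e^{-cp/m}.$$

For $m=o(p)$, one observation distinguishes $P_H$ from any given such $Q$ with error probability tending to zero.

### 4.2 Skeleton Recovery Stage

The first part of Algorithm 1 of Ma et al. (2008) searches, for each pair of vertices in each node, for a separator within that node. On our example the exponential cost of this search is really incurred.

**Proposition 7.** Let $P$ be faithful to $\mathcal B_H$. Run the population version of that algorithm with any decomposition tree of node size $m$. Then it either misses an edge or performs at least $2^{m-2}$ independence tests.

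Take $\lambda>1$ and a faithful perturbation of $P_H$ as in Theorem 3. Suppose the input tree carries a distribution within total variation distance $1/2$ of it. If the algorithm recovers the skeleton, it then performs $2^{\Omega(p)}$ tests, however the tree was built or refined. Exhaustive search uses $2^{O(p)}$ tests.

### 4.3 Comparison with Bayesian and Markov Networks

For a Markov network on a forest, the edges and isolated vertices are the nodes of an exact separation tree. For a Bayesian network on a forest of maximum degree $b+1$, the families of the vertices give an exact tree of node size at most $b+2$. Both statements hold for every interaction strength. The lower bound is therefore caused by the combination of arrows and lines.

## 5. Discussion

For binary chain graphs on bounded-degree forests with bounded interactions, we have determined how much approximation can reduce the nodes of a separation tree, provided $\lambda\ne1$. At a fixed total error, the worst-case node size drops from order $p$ to order $p^{1/\gamma}$ below the threshold. Above the threshold it remains of order $p$.

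The lower bounds concern trees that are required to describe the distribution, exactly or approximately. They do not say that an inaccurate tree must lead to a wrong graph. Nor do they restrict methods that use no separation tree, such as the PC-like algorithm of Javidian et al. (2020b).

Two questions remain open. At $\lambda=1$ our bounds differ by a factor of order $\log^4(2m)$. We also do not know whether the linear dependence on $t$ in Proposition 5 is attained with bounded degrees and interactions.

## Appendix A. Proofs of Theoretical Results

We begin with a standard cutting lemma, and then prove a sequence of lemmas about Example 1. For the Efron–Stein inequality, Hoeffding's lemma and the bounded differences inequality, see Boucheron et al. (2013).

**Lemma 8.** Let $\mathcal T$ be a decomposition tree, and let $\Gamma$ be the graph that joins two vertices when they share a node. Let $W\subseteq V$ and $r>0$. There are at most $|W|/r$ nodes, with union $S$, such that each component of $\Gamma-S$ contains at most $r$ vertices of $W$.

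**Proof.** Root $\mathcal T$. As long as possible, choose a lowest node whose subtree contains more than $r$ undiscarded vertices of $W$, and discard all vertices in that subtree. At most $|W|/r$ nodes are chosen.

Consider a component of $\Gamma-S$ and the first step that discards one of its vertices. The component avoids the node chosen at that step, so it lies within the subtree of one child of that node. It therefore has at most $r$ vertices of $W$. If none of its vertices is ever discarded, the stopping rule gives the same bound. ∎

In $\mathcal B_H$, sources have height zero. Write $w\preceq v$ if $w$ belongs to the branch $B_v$, which consists of $v$ and everything below it. For inner $v$, let $P_v$ be the model of Example 1 on $B_v$, and let $Z_v$ be the normalizer of its inner component. For a source $i$, put $D_if=f|_{x_i=1}-f|_{x_i=-1}$.

Define $\phi$ and $\psi$ by $2\cosh(t+\beta x)=e^{\psi(t)+\phi(t)x}$ for $x=\pm1$. Then $\phi$ is odd, $|\phi|\le\beta$, and

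$$\phi'(t)=\frac{\sinh2\beta}{\cosh2t+\cosh2\beta}.$$

In particular, $\phi'$ is positive, even and strictly decreasing on $[0,\infty)$, with $\phi'(0)=\theta$ and $|(\log\phi')'|\le2$.

**Definition 9.** The *message* of a source $i$ is $U_i=\beta x_i$. For inner $v$, let $F_v$ be the sum of the messages of its $b$ lower neighbors, and let $U_v=\phi(F_v)$. For $w\preceq v$, put

$$\pi_{wv}=\frac{\partial U_v}{\partial U_w}=\prod_{w\prec z\preceq v}\phi'(F_z).$$

Let $\tilde\pi_{wv}$ be this product recomputed with $U_w$ replaced by zero. For $v$ of height $h$, put

$$s_h=\mathbb EU_v^2,\qquad \chi_h=\mathbb E\sum_{\text{sources }i\preceq v}\pi_{iv}^2,\qquad \delta_h=\frac{\chi_h}{\chi_0+\dots+\chi_h}.$$

Messages are symmetric random variables, $|F_v|\le b\beta$ and $\chi_0=1$. The quantity $\tilde\pi_{wv}$ does not depend on the sources in $B_w$.

Now sum the weight $\exp(\beta\sum x_zx_{z'})$ of $B_v$ over the inner variables strictly below $v$, working upward. The result is $Z_ve^{F_vx_v}/(2\cosh F_v)$, where

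$$\log Z_v=\log(2\cosh F_v)+\sum_{\text{inner }z\prec v}\psi(F_z).\tag{2}$$

**Lemma 10.** Let $v$ have height $h\ge1$.

(a) Replace one message by any number in $[-\beta,\beta]$ and recompute the messages above it. Then each $\pi_{wv}$ changes by a factor $\asymp1$. In particular, $\pi_{wv}\asymp\tilde\pi_{wv}$ and $D_iU_v\asymp\pi_{iv}$.

(b) Let $i\ne j$ be sources in $B_v$, and let $w$ be the lowest vertex above both. Then

$$|D_iD_jU_v|\lesssim\pi_{iw}\pi_{jw}\pi_{wv},\qquad |D_iD_j\log Z_v|\lesssim\pi_{iw}\pi_{jw}.$$

(c) For $0\le k\le h$, the sum of $\mathbb E\tilde\pi_{wv}^2$ over all $w\preceq v$ of height $k$ is $\asymp\chi_h/\chi_k$. Also, $\chi_h\asymp\chi_{h-1}$.

**Proof.** (a) At the $k$th vertex above the changed message, $F$ moves by at most $2\beta\theta^{k-1}$. No other $F$ moves. Hence $\log\pi_{wv}$ moves by at most $4\beta/(1-\theta)$.

(b) Treat $U_i$ and $U_j$ as continuous variables in $[-\beta,\beta]$. For $z\succeq w$ we have $\partial_iF_z\asymp\pi_{iw}\pi_{wz}$, and likewise for $j$. Moreover,

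$$\partial_j\partial_iF_z=\partial_iF_z\sum_{w\preceq z'\prec z}(\log\phi')'(F_{z'})\,\partial_jF_{z'}.$$

The sum is $O(\pi_{jw})$, because $\pi_{wz'}$ decays geometrically along the path. So for $f\in\{\phi,\psi,\log\cosh\}$,

$$|\partial_i\partial_jf(F_z)|\lesssim\pi_{iw}\pi_{jw}\pi_{wz}.$$

Integrate over $[-\beta,\beta]^2$ and apply (a). The choice $f=\phi$, $z=v$ gives the first bound. Summing over $w\preceq z\preceq v$ in (2) gives the second, since no other term of (2) depends on both sources.

(c) Write $\pi_{iv}=\pi_{iw}\pi_{wv}\asymp\pi_{iw}\tilde\pi_{wv}$. The last two factors are independent, which proves the first claim. The case $k=h-1$ gives the second. ∎

The transition in the next lemma is due to Chayes et al. (1986). We include a short proof of the bounds we need.

**Lemma 11.** We have $s_h\gtrsim\lambda^h$ if $\lambda<1$, $s_h\gtrsim1/(h+1)$ if $\lambda=1$, and $s_h\gtrsim1$ if $\lambda>1$.

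**Proof.** We first show that every $U_v$ and $F_v$ satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. This holds at the sources, and it is preserved by sums of independent symmetric variables.

To see that $\phi$ preserves it, choose $a$ with $a\,\mathbb E\phi(F)^2=\mathbb EF^2$. Since $\phi(t)/t$ decreases in $|t|$, the function $a\phi(t)^2-t^2$ is nonnegative up to some $|t|=t_0$ and nonpositive afterwards. The function $g(t)=a\phi(t)^2+t^2$ increases in $|t|$. Hence

$$a^2\mathbb E\phi(F)^4-\mathbb EF^4=\mathbb E\big[(a\phi(F)^2-F^2)(g(F)-g(t_0))\big]\le0,$$

as required.

On $[-b\beta,b\beta]$ we have $ct^2\le\phi(t)^2\le\theta^2t^2$ and $\phi(t)^2\ge\theta^2t^2-O(t^4)$. It follows that

$$cs_{h-1}\le s_h\le\lambda s_{h-1},\qquad s_h\ge\lambda s_{h-1}-O(s_{h-1}^2).$$

If $\lambda<1$, then $s_h/(\lambda s_{h-1})\ge\max\{c,1-O(\lambda^h)\}$, and the product of these ratios is bounded below. If $\lambda=1$, then $1/s_h-1/s_{h-1}=O(1)$. If $\lambda>1$, the sequence increases whenever it is below a fixed positive level, and it never falls by more than a constant factor in one step. ∎

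**Lemma 12.** Let $\lambda>1$, and let $z$ lie $K$ levels below $w$. Then $(\mathbb E\tilde\pi_{zw})^2\lesssim e^{-cK}\,\mathbb E\tilde\pi_{zw}^2$.

**Proof.** Let $\eta_k$ be the sum of the $b-1$ messages that enter the $k$th vertex above $z$ from outside the path. The $\eta_k$ are independent, symmetric and bounded. By Lemma 11 there is a constant $a>0$ with $\Pr(|\eta_k|\ge a)\ge a$. By symmetry, $\tilde\pi_{zw}$ has the law of

$$\Pi=\prod_{k=1}^K\phi'(r_k),\qquad r_0=0,\quad r_k=|\phi(r_{k-1})+\eta_k|.$$

Consider a block of $L$ consecutive indices, with $L$ even, on which all $|\eta_k|\ge a$. Fix these magnitudes and all the $\eta_k$ outside the block. We compare the sign patterns $(+,+,\dots,+)$ and $(+,-,\dots,+,-)$ on the block, and mark them by the superscripts $+$ and $\mathrm{alt}$.

By induction, $r_k^{\rm alt}\le r_k^+$ throughout the block. At an even position of the block we have $r^{\rm alt}_{k-1}\ge a$, and so

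$$r_k^{\rm alt}=\phi(r_{k-1}^{\rm alt})+|\eta_k|-2\min\{\phi(r_{k-1}^{\rm alt}),|\eta_k|\}\le r_k^+-2\phi(a).$$

The function $\log\phi'$ is continuous and strictly decreasing on $[0,b\beta]$. The block therefore contributes at least $cL$ to $\log(\Pi^{\rm alt}/\Pi^+)$. After the block, the difference between the two trajectories contracts by a factor $\theta$ at each step. The later indices thus contribute at least $-2b\beta/(1-\theta)$. Fix a constant $L$ large enough that $\Pi^{\rm alt}\ge2\Pi^+$.

Now form $\lfloor K/L\rfloor$ consecutive blocks. Let $M_l$ be the conditional expectation of $\Pi$ given the first $l$ blocks. Changing one block changes $\Pi$ by a bounded factor, so $M_l\asymp M_{l-1}$.

With probability at least $a^L$, all magnitudes in block $l$ are at least $a$. Given such magnitudes, each of the two patterns has probability $2^{-L}$, and their values of $M_l$ differ by at least $cM_{l-1}$. Hence the variance of $M_l$ given the earlier blocks is at least $cM_{l-1}^2$. This gives $\mathbb EM_l^2\ge(1+c)\mathbb EM_{l-1}^2$, and therefore $\mathbb E\Pi^2\ge(1+c)^{\lfloor K/L\rfloor}(\mathbb E\Pi)^2$. ∎

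The growth of $\chi_h$ proved next corresponds to the instability described in physics by de Almeida and Thouless (1978) and, for trees, by Thouless (1986).

**Lemma 13.** We have $\delta_h\gtrsim\lambda^h$ if $\lambda<1$, $\delta_h\gtrsim(h+1)^{-2}$ if $\lambda=1$, and $\delta_h\gtrsim1$ if $\lambda>1$.

**Proof.** The Efron–Stein inequality and Lemma 10(a) give $s_h\lesssim\chi_h$. Since $\phi'\le\theta$, we also have $\chi_h\le\lambda^h$. The first two cases now follow from Lemma 11.

Let $\lambda>1$ and fix $v$ of height $h$. Put

$$I_k=\sum_{w\preceq v\text{ of height }k}\mathbb E\,\mathrm{Var}(U_v\mid\text{sources outside }B_w).$$

We use the following fact: if $0\le a\le f'\le a'$, then $a^2\,\mathrm{Var}\,Y\le\mathrm{Var}f(Y)\le a'^2\,\mathrm{Var}\,Y$. With Lemmas 10 and 11, it gives $I_k\asymp\chi_h/\chi_k$. The Efron–Stein inequality gives $I_k\ge s_h\gtrsim1$.

Fix $w$ of height $k\ge K$, and condition on the sources outside $B_w$. Then $U_v$ is a function $f$ of the independent messages $U_z$, where $z\preceq w$ has height $k-K$. Let $\sigma_J^2$ be the variances of the terms in the Hoeffding decomposition of $f$, indexed by nonempty sets $J$. Then

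$$2\,\mathrm{Var}f\le\sum_J|J|\sigma_J^2+\sum_{|J|=1}\sigma_J^2=\sum_z\Big(\mathbb E\,\mathrm{Var}(f\mid U_{z'},z'\ne z)+\mathrm{Var}\,\mathbb E(f\mid U_z)\Big).\tag{3}$$

By Lemma 10(a), $\partial f/\partial U_z\asymp\tilde\pi_{zw}\tilde\pi_{wv}$, with constants independent of $K$. The two terms for $z$ in (3) are therefore comparable to

$$s_{k-K}\,\tilde\pi_{wv}^2\,\mathbb E\tilde\pi_{zw}^2\qquad\text{and}\qquad s_{k-K}\,\tilde\pi_{wv}^2\,(\mathbb E\tilde\pi_{zw})^2,$$

respectively. By Lemma 12, we can fix a constant $K$ for which the second term in (3) is at most one third of the first.

Averaging (3) over the conditioning and summing over $w$ gives $I_{k-K}\ge\frac32I_k$. Consequently $\chi_k\lesssim(2/3)^{(h-k)/K}\chi_h$, and so $\sum_{k\le h}\chi_k\lesssim\chi_h$. ∎

**Lemma 14.** Let $v$ have height $h\ge1$, and let $A$ be a set of at least $b^h/8$ sources of $B_v$. Under $P_v$,

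$$\mathbb E\,\mathrm{Var}(U_v\mid x_{B_v\setminus A})\gtrsim\delta_h.$$

**Proof.** Put $a_i=D_iU_v$, which does not depend on $x_i$, and define

$$\xi_i=\frac{x_i}{P_v(x_i\mid x_{B_v\setminus\{i\}})},\qquad G=\sum_{i\in A}a_i\xi_i .$$

For every $f$ we have $\mathbb E(\xi_if\mid x_{B_v\setminus\{i\}})=D_if$. Hence $\mathbb E(G\mid x_{B_v\setminus A})=0$. By the symmetry of the sources and Lemma 10(a),

$$\mathbb E(GU_v)=\sum_{i\in A}\mathbb Ea_i^2\asymp\chi_h.$$

The Cauchy–Schwarz inequality now gives

$$\mathbb E\,\mathrm{Var}(U_v\mid x_{B_v\setminus A})\gtrsim\chi_h^2/\mathbb EG^2.\tag{4}$$

It remains to bound $\mathbb EG^2$. Flipping one source changes $P_v$ by a factor of at most $e^{4\beta}$. So $|\xi_i|\lesssim1$, and the diagonal terms contribute $O(\chi_h)$.

Let $i\ne j$, and let $w$ be the lowest vertex above both. Condition on all variables except $x_i$ and $x_j$. Let $q$ be the conditional law of this pair, with marginals $q_1$ and $q_2$. The conditional expectation of $a_i\xi_ia_j\xi_j$ is

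$$\sum_{x_i,x_j}x_ix_j\,a_i(x_j)\,a_j(x_i)\,\frac{q_1(x_i)q_2(x_j)}{q(x_i,x_j)}.\tag{5}$$

The entries of $q$ are bounded below, and its log odds ratio is $-D_iD_j\log Z_v$. The fraction in (5) equals $1\pm\det(q)/q(x_i,x_j)$, which is $1+O(\pi_{iw}\pi_{jw})$ by Lemma 10(b). If the fraction is replaced by one, (5) becomes $(D_iD_jU_v)^2$. Also, $a_ia_j\asymp\pi_{iw}\pi_{jw}\pi_{wv}^2$. By Lemma 10, the absolute value of (5) is therefore $O(\pi_{iw}^2\pi_{jw}^2\tilde\pi_{wv}^2)$.

Suppose that $w$ has height $k$. The sources $i$ and $j$ lie under distinct lower neighbors $z,z'$ of $w$, and $\pi_{iw}\pi_{jw}\le\pi_{iz}\pi_{jz'}$. The quantities $\pi_{iz}$, $\pi_{jz'}$ and $\tilde\pi_{wv}$ are independent. So all pairs that meet at $w$ contribute $O(\chi_{k-1}^2\mathbb E\tilde\pi_{wv}^2)$ in total. By Lemma 10(c), all $w$ of height $k$ together contribute $O(\chi_{k-1}\chi_h)$.

Thus $\mathbb EG^2\lesssim\chi_h(\chi_0+\dots+\chi_h)$, and (4) proves the lemma. ∎

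**Lemma 15.** Let $\mu,\mu'$ be positive distributions on finite sets, and let $U,U'$ be functions on these sets with values in $[-\beta,\beta]$. Let $\rho$ be a distribution of the form

$$\rho(y,y')\propto\mu(y)\mu'(y')\,g(y)g'(y')\,\Phi\big(U(y)+U'(y')\big).$$

Suppose that $g,g'\asymp1$, and that $\Phi\asymp1$ and $-(\log\Phi)''\gtrsim1$ on $[-2\beta,2\beta]$. Then every product distribution $q\otimes q'$ satisfies

$$\mathsf A(\rho,q\otimes q')\le1-c\,\mathrm{Var}_\mu(U)\,\mathrm{Var}_{\mu'}(U').$$

**Proof.** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the matrix with entries $\sqrt{\rho(y,y')}$. Their squares sum to one, and the affinity is at most $\sigma_1$. The sum of the squared $2\times2$ minors of this matrix is

$$\sum_{k<l}\sigma_k^2\sigma_l^2\le\frac{1-\sigma_1^4}{2}\le2(1-\sigma_1).$$

For rows $y,z$ and columns $y',z'$, the log odds ratio of $\rho$ is bounded. By the assumption on $(\log\Phi)''$, its absolute value is at least $c|U(y)-U(z)|\,|U'(y')-U'(z')|$. Since $\rho\asymp\mu\otimes\mu'$, the corresponding squared minor is at least

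$$c\,\mu(y)\mu(z)\mu'(y')\mu'(z')\,(U(y)-U(z))^2\,(U'(y')-U'(z'))^2.$$

Summing over all pairs of rows and pairs of columns proves the lemma. ∎

**Proof of Theorem 3.** Let $P$ be $P_H$ together with independent fair signs at the isolated vertices, so that $b^H\asymp p$. Let $Q$ be carried by a tree $\mathcal T$ of node size at most $m$.

Let $h$ be the least integer with $b^h\ge256bm$. Fix a constant integer $K_0\ge1$ with

$$(2\beta\theta^{K_0})^2\le\tfrac12\,\mathrm{sech}^2((b+1)\beta).\tag{6}$$

For $m\le cp$ we have $h+1+K_0\le H$.

*Step 1: pairs of branches that $\mathcal T$ separates.* Apply Lemma 8 with $W$ the set of sources and $r=4bm$. Then $|S|\le b^{H-1}/4$. At most $b^{H-h-1}/2$ vertices of height $h$ have more than half of their sources in $S$. So at least half of the vertices of height $h+1$ have no such lower neighbor. For each of these, fix two lower neighbors $w$ and $w'$.

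Color the components of $\Gamma-S$ red or blue, independently and uniformly. The number of red sources under $w$ has mean at least $b^h/4$ and variance at most $rb^h/4$. By Chebyshev's inequality, it is below $b^h/8$ with probability at most $16r/b^h\le1/4$. The same holds for the blue sources under $w'$. Hence, for some coloring, both counts are at least $b^h/8$ for at least a quarter of all vertices of height $h+1$.

Among these vertices, keep one under each vertex of height $h+1+K_0$ that has any. This leaves $v_1,\dots,v_N$ with $N\gtrsim p/m$. Let $w_k,w_k'$ be the chosen lower neighbors of $v_k$. Let $A_k$ be the set of red sources under $w_k$, and $A_k'$ the set of blue sources under $w_k'$.

Call $(x_{A_k},x_{A_k'})$ the $k$th *pair*, and let $\zeta$ denote all variables outside the $N$ pairs. No node of $\mathcal T$ contains both colors. So under $Q$, given $\zeta$, the red variables of the pairs are independent of the blue ones. In particular, the $k$th pair has a product law under $Q$ given $\zeta$ and the earlier pairs.

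*Step 2: the same conditional law under $P$.* We drop the index $k$. Let $Z$ be the normalizer of the inner component of $\mathcal B_H$. Summing out the inner variables toward $v$ gives

$$Z=Z_w\,Z_{w'}\,\omega(F_w)\,\omega(F_{w'})\cosh(U_w+U_{w'}+t)\,Z^\circ,\qquad \omega(s)=\frac{e^{\psi(s)}}{2\cosh s}.\tag{7}$$

Here $\omega(F_w)$ and $\omega(F_{w'})$ are $\asymp1$, while $t$ and $Z^\circ$ depend only on sources outside $B_w\cup B_{w'}$. The number $t$ is the sum of the messages that enter $v$ from its other neighbors, where downward messages are computed with the same map $\phi$. Thus $|t|\le(b-1)\beta$.

The other pairs affect $t$ only through the message that enters, from above, the vertex $K_0$ levels over $v$. That message lies in $[-\beta,\beta]$ and passes through $K_0$ applications of $\phi$. So once $\zeta$ is fixed, $t$ ranges over an interval of length at most $2\beta\theta^{K_0}$.

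Let $\mu$ be the conditional law of $x_A$ under $P_w$ given $x_{B_w\setminus A}$, and define $\mu'$ in the same way for $w'$. Given the inner variables, the exponential in (1) factorizes over the sources. We sum out the later pairs and use (7). Given $\zeta$ and the earlier pairs, the law of the current pair under $P$ is then proportional to

$$\frac{\mu(x_A)\,\mu'(x_{A'})}{\omega(F_w)\,\omega(F_{w'})}\,\Phi(U_w+U_{w'}).$$

Here $\Phi(s)$ is a weighted average of $\mathrm{sech}(s+t)$ over the possible values of $t$, with weights that do not depend on the current pair.

Tilt these weights by $\mathrm{sech}(s+t)$, and take means and variances over $t$ under the tilted weights. For $|s|\le2\beta$, (6) gives

$$(\log\Phi)''(s)=-\mathbb E\,\mathrm{sech}^2(s+t)+\mathrm{Var}\,\tanh(s+t)\le-\tfrac12\,\mathrm{sech}^2((b+1)\beta).$$

Lemma 15 therefore applies. The conditional laws of the $k$th pair under $P$ and $Q$ have affinity at most $1-cY_k$, where

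$$Y_k=\mathrm{Var}_\mu(U_{w_k})\,\mathrm{Var}_{\mu'}(U_{w_k'}).$$

The quantity $Y_k$ is bounded, and it depends only on the part of $\zeta$ in $B_{w_k}\cup B_{w_k'}$.

*Step 3: combining the pairs.* Sum over the pairs from last to first, and then apply the Cauchy–Schwarz inequality. This gives

$$\mathsf A(P,Q)\le\sum_\zeta\sqrt{P(\zeta)Q(\zeta)}\prod_k(1-cY_k)\le\Big(\mathbb E_P\prod_k(1-cY_k)\Big)^{1/2}.$$

Condition on all variables outside $B_{w_k}\cup B_{w_k'}$. By (7), the conditional law of the variables inside has density $\asymp1$ with respect to $P_{w_k}\otimes P_{w_k'}$. By Lemma 14, the conditional mean of $Y_k$ is therefore at least $c\delta_h^2$.

The sets $B_{w_k}\cup B_{w_k'}$ are disjoint, so we can remove the factors one at a time. We obtain

$$-2\log\mathsf A(P,Q)\gtrsim N\delta_h^2\gtrsim\frac pm\,\delta_h^2 .$$

Since $b^h\asymp m$, we have $\lambda^{2h}\asymp m^{1-\gamma}$. Lemma 13 now gives the three stated bounds.

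*Step 4: faithfulness.* For any chain graph and any finite state spaces with at least two levels each, almost every positive distribution that factorizes according to the graph is faithful to it (Peña, 2009). So there are faithful $P'\in\mathcal P(p,b,\beta)$ on the same graph arbitrarily close to $P$. Moreover,

$$|\mathsf A(P,Q)-\mathsf A(P',Q)|\le\|\sqrt P-\sqrt{P'}\|_2$$

for every $Q$. The bounds therefore hold, with half the constant, for all $P'$ close enough to $P$. ∎

**Proof of Corollary 6.** A tree with one node gives $m^*\le p$. By Pinsker's inequality, it is also enough to have $n\,\mathrm{KL}(P\|Q)\le1/2$. Theorem 4 then gives the upper bound for $\lambda<1$.

Conversely, $\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\le1/2$ implies $\mathsf A(P,Q)^n\ge1/2$. Hence $n\,\underline\varepsilon(P,m^*)\le2\log2$. For the distribution of Theorem 3, either $m^*>cp$ or that theorem applies at $m=m^*$. Both cases give the stated lower bound. ∎

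**Proof of Proposition 7.** The algorithm never reports an edge whose endpoints share no node. So suppose that every edge lies in a node. The nodes that contain an inner vertex then form a subtree, and this subtree covers $V$. Any other node is contained in the nearest node of this subtree. Hence some node $C$ of size $m$ contains an inner vertex $u$.

Let $v\in C\setminus\{u\}$ be nearest to $u$ in the skeleton. The path from $u$ to $v$ has no interior vertex in $C$. It contains at most one arrow, so it has no head-to-head section. No subset of $C\setminus\{u,v\}$ blocks this path. By faithfulness, the search for this pair tries all $2^{m-2}$ subsets. ∎

## Appendix B. Proofs for Correctness of the Constructions

**Proof of Theorem 4.** The uniform distribution gives $\overline\varepsilon\le p\log2$, so we may assume that $m$ exceeds a large constant. Let $r$ be the largest integer with $3b^r\le m$. We construct a distribution that factorizes over balls of radius $r$. Let $d$ denote distance in the skeleton.

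*Step 1: reduction to one component.* Put $\bar\tau=\tau\cup\mathrm{pa}(\tau)$. The sets $\bar\tau$ span edge-disjoint subtrees of a forest. They can therefore be ordered so that each meets the union of its predecessors in a set $S_\tau$ of at most one vertex. Since $P$ factorizes over them, $P=\prod_\tau P(x_{\bar\tau}\mid x_{S_\tau})$.

Suppose that each $Q_\tau$ is a positive distribution on $\bar\tau$ that factorizes over balls. Then $Q=\prod_\tau Q_\tau(x_{\bar\tau}\mid x_{S_\tau})$ also factorizes over balls, and the chain rule gives

$$\mathrm{KL}(P\|Q)\le\sum_\tau\mathrm{KL}(P_{\bar\tau}\|Q_\tau).$$

Since $\sum_\tau|\bar\tau|\le2p$, it suffices to find $Q_\tau$ with error $O(|\bar\tau|b^{-\gamma r})$.

Each parent of $\tau$ has exactly one child in $\tau$. The parents are mutually independent, because their ancestral sets lie in different components of the skeleton with $\tau$ removed.

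*Step 2: the geometry of a component.* Root the tree on $\bar\tau$ and order its vertices by depth. If $j$ precedes $i$, the path from $i$ to $j$ goes up $k$ steps and then down $l\le k$ steps. This has two consequences.

First, $i$ and all its predecessors within distance $2r$ lie in one ball of radius $r$. The center is the vertex $r$ steps above $i$, or the root if there is no such vertex.

Second, at most $2b^{s/2}$ predecessors of $i$ are at distance $s$. Since $\sqrt b\,\theta^2<1$,

$$\sum_{j<i,\ d(i,j)>2r}\theta^{2d(i,j)}\lesssim(b\theta^4)^r=b^{-\gamma r}.\tag{8}$$

Let $\nu$ be a sufficiently large constant multiple of $b^{-\gamma r}$, and put $M=1/(8(b+1)\nu)$. Our assumption on $m$ ensures that $M\ge1$.

Apply Lemma 8 to a decomposition of the tree $\tau$ with nodes of size at most two, and delete all lines at the resulting vertex set. This deletes $O(|\tau|\nu)$ lines and leaves pieces of at most $M$ vertices. Each piece has at most $1/(8\nu)$ parents, and different pieces have disjoint sets of parents.

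Let $P'$ be obtained from $P_{\bar\tau}$ by setting the deleted interactions to zero and keeping the law of the parents. Each deletion changes the log probability by at most $2\beta$. Hence $\log(P_{\bar\tau}/P')\lesssim|\tau|\nu$ everywhere.

*Step 3: truncating the normalizer of a piece.* Let $Z$ be the normalizer of one piece. Number its parents $1,\dots,N$ in the order above. We may assume $N\ge1$.

Treat the parent values as continuous. The mixed derivative of $\log Z$ in $x_i$ and $x_j$ is the product of two interactions and the covariance of the children of $i$ and $j$. Along the path between these children, the variables form a binary Markov chain. The conditional mean at each step is affine in the previous variable. Its slope has the form $\frac12(\tanh(t+\beta_{uv})-\tanh(t-\beta_{uv}))$, which is at most $\theta$ in absolute value. Therefore

$$|D_iD_j\log Z|\lesssim\theta^{d(i,j)}.\tag{9}$$

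Put $\bar x_i=x_i-\mathbb Ex_i$. The Doob decomposition of $\log Z$ is

$$\log Z=\mathbb E\log Z+\sum_i\bar x_if_i,\qquad f_i=\tfrac12\,\mathbb E(D_i\log Z\mid x_1,\dots,x_{i-1}).$$

Let $\tilde f_i$ be the conditional mean of $f_i$ given the earlier parents within distance $2r$ of $i$. Put $e_i=f_i-\tilde f_i$ and $R=\sum_i\bar x_ie_i$. Then $\mathbb ER=0$. By Step 2, $\log Z-R$ is a sum of functions on balls.

Condition on the parents that determine $\tilde f_i$. The bounded differences inequality, together with (8) and (9), gives $\mathbb Ee^{te_i}\le e^{t^2\nu/2}$ for all real $t$. This fixes the constant in $\nu$. Averaging over $t$ drawn from a centered Gaussian of variance $4N$, and using $4N\nu\le1/2$, we get

$$\mathbb Ee^{2Ne_i^2}\le(1-4N\nu)^{-1/2}\le e^{4N\nu}.$$

Each $e_i$ depends only on earlier parents. Successive applications of Hoeffding's lemma therefore give $\mathbb E\exp(2R-2\sum_ie_i^2)\le1$. By the Cauchy–Schwarz and Jensen inequalities,

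$$\mathbb Ee^R\le\Big(\mathbb Ee^{2\sum_ie_i^2}\Big)^{1/2}\le\Big(\frac1N\sum_i\mathbb Ee^{2Ne_i^2}\Big)^{1/2}\le e^{2N\nu}.$$

*Step 4: the approximation.* Let $Q_\tau$ be proportional to $P'\prod e^{R}$, where the product is over the pieces. It factorizes over balls. The variables $R$ of different pieces are independent. They have mean zero and the same law under $P_{\bar\tau}$ and $P'$. Hence

$$\mathrm{KL}(P_{\bar\tau}\|Q_\tau)=\mathbb E_{P_{\bar\tau}}\log\frac{P_{\bar\tau}}{P'}+\sum_{\text{pieces}}\log\mathbb Ee^R\lesssim|\bar\tau|\,\nu .$$

Since $\nu\asymp m^{-\gamma}$, the proof is complete. ∎

**Proof of Proposition 5.** If $m<4(t+1)$, the uniform distribution suffices. Otherwise put $r=m-2(t+1)\ge m/2$.

Take a rooted tree decomposition of the skeleton with nodes of size at most $t+1$. Mark the at most $p/r$ nodes given by Lemma 8 with $W=V$. Close the marked set under lowest common ancestors. This at most doubles its size, and afterwards each connected group of unmarked nodes is adjacent to at most two marked nodes. The union $S$ of the marked nodes satisfies $|S|\le4(t+1)p/m$.

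Each component $D$ of the skeleton with $S$ removed has at most $r$ vertices. The nodes that meet $D$ belong to one unmarked group. The neighbors of $D$ lie in the marked nodes adjacent to that group.

Replace each group by a single node, the union of its adjacent marked nodes. For each component $D$ belonging to the group, attach to this node a new leaf consisting of that union together with $D$. The result is a decomposition tree of node size at most $m$, in which each $D$ shares one node with all its neighbors.

Let $q_v\le q$ be the number of levels of variable $v$, and define

$$Q(x)=\prod_{v\in S}q_v^{-1}\ \prod_\tau P\big(x_{\tau\setminus S}\mid x_{\tau\cap S},\,x_{\mathrm{pa}(\tau)}\big).$$

This is a probability distribution, as one sees by summing out the chain components in reverse order.

By the chain graph factorization, the factor for $\tau$ splits over the connected parts of $\tau\setminus S$. Each resulting factor depends only on that part and on the vertices adjacent to it. Hence the new tree carries $Q$. Finally,

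$$\frac{P(x)}{Q(x)}=\prod_{v\in S}q_v\ \prod_\tau P\big(x_{\tau\cap S}\mid x_{\mathrm{pa}(\tau)}\big)\le q^{|S|}.$$

Thus $\mathrm{KL}(P\|Q)\le|S|\log q$, which is the required bound. ∎
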